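# Shuffled Federated Learning with $\ell_p$-Bounded Gradients: Tight Privacy, Communication, and Accuracy Trade-offs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex empirical risk minimization in the shuffled model of federated learning. There are $n$ data points, spread over $m$ clients, and the gradients lie in an $\ell_p$ ball of $\mathbb R^d$. For every $p\le2$, the algorithm of Girgis, Data, Diggavi, Kairouz, and Suresh has excess risk about $\sqrt d/(n\epsilon)$ and uses about $(n\epsilon)^2$ messages. We show that for every $p<2$, both the risk and the total number of transmitted bits can be made polylogarithmic in $d$. More generally, for every $p\in[1,\infty]$, we determine up to logarithmic factors the optimal risk under $(\epsilon,\delta)$-privacy and any budget of at most $d/162$ bits per client on average. Our algorithm sends locally private messages of $O(\log d)$ bits and needs no public randomness. For example, when $p=1$, $m=n$, $\epsilon=1$, and $d\ge n$, an average of one such message per client over the whole training gives the optimal risk $\tilde O(n^{-1/2})$.

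## 1 Introduction

We consider a server that trains a model on data held by $m$ clients. Each client has $r$ points, and $\mathcal D$ denotes the multiset of all $n=mr$ points. The server's task is

$$\min_{\theta\in\mathcal C}\Big(F(\theta):=\frac1n\sum_{z\in\mathcal D}f(\theta;z)\Big).\tag{1}$$

Here $\mathcal C\subset\mathbb R^d$ is closed and convex with Euclidean diameter $D$. Each $f(\cdot;z)$ is convex and $L$-Lipschitz in the norm dual to $\ell_p$. The server is untrusted, and uploads are expensive. In each iteration, randomly sampled clients send randomized messages through a shuffler, which hides who sent them.

Girgis et al. [GDDKS20, Theorem 1] analyze a compressed, private stochastic gradient method for this problem. Suppose it runs for $T$ iterations and sends $N$ messages in total, each with local privacy parameter $\epsilon_0\le1$. Its central privacy parameter is then $\epsilon=\tilde O(\epsilon_0\sqrt N/n)$. When the privacy noise dominates, its excess risk is

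$$O\Big(LD\,\kappa\,\frac{\sqrt d\,\log T}{\epsilon_0\sqrt N}\Big),\qquad \kappa:=\max\{1,d^{1/2-1/p}\}.\tag{2}$$

Each message has $O(\log d)$ bits if $p\in\{1,\infty\}$, and $O(d)$ bits otherwise.

Bound (2) is the same for all $p\le2$, and it is vacuous once $d\ge(n\epsilon)^2$. We ask what the best trade-off is for each $p$. Our contributions are the following.

- We give an algorithm that is polynomially more accurate than (2) in high dimension, for every $p<2$. It splits each gradient into layers according to the size of its entries. The server keeps, for each layer, a proxy of the model that is insensitive to that layer's noise.
- We construct a locally private mechanism with $O(\log d+\epsilon_0)$-bit messages, whose error is a single spike plus noise that is small in every coordinate. This lets the algorithm reach the accuracy of a trusted server with nearly the fewest bits possible.
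- We prove matching lower bounds. For total budgets of at most $md/162$ bits, the optimal risk is, up to logarithmic factors, a term due to privacy alone plus a term due to communication alone.

The table lists some consequences, with $L=D=1$, $\bar n=n\epsilon$, and logarithmic factors omitted. Bits are summed over all clients and iterations.

| Regime | Risk in [GDDKS20] | Bits in [GDDKS20] | Risk here | Bits here |
|---|---|---|---|---|
| $p=1$, $d\ge\bar n$ | $\sqrt d/\bar n$ | $\bar n^2$ | $\bar n^{-1/2}$ | $\bar n$ |
| $1<p\le\frac43$, $d\ge\bar n^2$ | trivial | $d\bar n^2$ | $\bar n^{-1/2}$ | $\bar n^{p/(2-p)}$ |
| $\frac43<p<2$, $d\ge\bar n^2$ | trivial | $d\bar n^2$ | $\bar n^{1-2/p}$ | $\bar n^2$ |
| $1\le p<2$, $d\le\bar n$ | $\sqrt d/\bar n$ | $\bar n^2$ if $p=1$, else $d\bar n^2$ | $\sqrt d/\bar n$ | $\bar n^2d^{1-2/p}$ |

Each of our risks is optimal even with a trusted server. Each of our bit counts that is at most $md/162$ is optimal even without privacy.

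### 1.1 Related Work

#### 1.1.1 Communication-Privacy Trade-offs

Short locally private messages for Euclidean mean estimation were constructed in [CKÖ20, FT21], and the privacy analysis of shuffling was sharpened in [FMT21, GDD21]. The communication cost of shuffled mean estimation is studied in [CSÖK23, GD23, AFN+24]. In the Euclidean case, about $\min\{n\epsilon^2,d\}$ messages per client are necessary and sufficient for the central error. Sparse vectors are treated in [WLL+23].

Without privacy, Acharya et al. [ADFS19] learn linear models with communication logarithmic in $d$. They assume that the model and the features are bounded in dual norms.

Our mechanism builds on the pairwise independent encoding of [FT21] and the privacy blanket of [BBGN19]. Our communication lower bound adapts the Fisher information argument of [BHÖ20].

#### 1.1.2 Private Optimization

For $p=2$, the optimal central rate is $\tilde\Theta(\sqrt d/(n\epsilon))$ [BST14]. Later distributed algorithms reduce the number of rounds by smoothing and acceleration [CJMP22, LR23], or the number of bits by cutting planes [SPCZ25]. Their risks are polynomial in $d$. For $p\ge2$ our risk improves on [GDDKS20] only by logarithmic factors, so the main new case is $p<2$.

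Two papers are closest to ours. Ghazi et al. [GGKKM24] obtain central risk $\tilde O(s^{1/4}/\sqrt{n\epsilon})$ when gradients have $\ell_2$ norm at most $1$ and $\ell_1$ norm at most $\sqrt s$. This gives our rate for $p=1$, but with a trusted server and no limit on communication. Applied directly with $p>1$, it is polynomial in $d$.

Błasiok et al. [BBNS19] estimate means, centrally and locally, by decomposing the data into scales and projecting the noisy mean of each scale. We take the idea of layers from their chaining mechanism. The change of behavior at $p=4/3$ is implicit in their upper bound for means. Their estimates are biased, and they consider neither optimization nor bit budgets.

Our privacy lower bound combines fingerprinting [DSSUV15, SU17], replication of records [SU16], and the block construction of [GGKKM24]. Our averaging scheme is that of accelerated stochastic approximation [Lan12].

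**Organization.** Section 2 fixes the model, and Section 3 states the algorithm and results. Section 4 proves the lower bounds and constructs the mechanism. Section 5 proves the main theorem, with two calculations deferred to the appendices. Section 6 discusses what remains open.

## 2 Preliminaries

Throughout, $d\ge2$, logarithms are natural, and $\lesssim$ hides an absolute constant. The symbols $\tilde O$ and $\tilde\Theta$ hide constants depending on $p$ and powers of $\log(dn/\delta)$. A minimizer of (1) is denoted by $\theta^*$.

### 2.1 Differential Privacy

**Definition 1 (Local privacy).** A mechanism is $\epsilon_0$-LDP if changing its input changes the probability of any output by a factor of at most $e^{\epsilon_0}$.

**Definition 2 (Central privacy).** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if
$$\Pr[\mathcal M(\mathcal D)\in S]\le e^\epsilon\Pr[\mathcal M(\mathcal D')\in S]+\delta$$
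for all events $S$ and all datasets $\mathcal D,\mathcal D'$ that differ in one point. A shuffled protocol is $(\epsilon,\delta)$-DP if the server's entire view is.

For datasets that differ in $h$ points, iterating this inequality gives parameters $(h\epsilon,he^{h\epsilon}\delta)$. This is called group privacy.

### 2.2 Sampling, Shuffling, and Communication

In each of $T$ iterations, $k$ clients are drawn independently and uniformly. For each draw, the client picks a uniform local point and sends one message. The server receives the shuffled messages and does not learn the draws. For $k=1$ this is the sampling of [GDDKS20]. For $k>1$ it differs in that we sample with replacement.

Our communication lower bound covers more general *$B$-bit protocols*. In these, clients write at most $B$ bits in total on a public board. The next speaker and the output are determined by the board and by shared randomness independent of the data. A shuffled protocol with sampled clients becomes such a protocol once the draws and permutations are revealed.

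### 2.3 Smoothing and Kashin's Representation

By scaling and translation, our upper bounds may assume $L=D=1$ and $0\in\mathcal C$. Extend each loss to $\mathbb R^d$ by infimal convolution with the dual norm of $\ell_p$. The extension is convex, and its subgradients $x$ satisfy $\|x\|_p\le1$, hence $\|x\|_2\le\kappa$. Define its Moreau envelope

$$\tilde f(y;z)=\min_{\theta\in\mathbb R^d}\Big\{f(\theta;z)+\frac{\kappa T}2\|\theta-y\|_2^2\Big\}.$$

We use the following standard facts. The envelope is convex and satisfies $f-\kappa/(2T)\le\tilde f\le f$. Its gradient is $\kappa T$-Lipschitz. This gradient is a subgradient of $f$ at the minimizing point, so $\|\nabla\tilde f\|_p\le1$.

**Lemma 1 (Kashin's representation; see [LV10]).** There are an absolute constant $C_K$ and a linear isometry $\Phi:\mathbb R^d\to\mathbb R^{2d}$ such that every $x\in\mathbb R^d$ equals $\Phi^\top x'$ for some $x'$ with $\|x'\|_\infty\le C_K\|x\|_2/\sqrt{2d}$.

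## 3 Main Results

Section 3.1 presents the algorithm and its guarantees. Section 3.2 presents the lower bounds and the mechanism that the algorithm uses. The notation is as follows.

| Symbol | Description |
|---|---|
| $N=kT$ | total number of messages |
| $N'=N/\log(e+d/N)$ | effective number of messages |
| $v=e^{\epsilon_0}/(e^{\epsilon_0}-1)^2$ | noise variance parameter of one message |
| $\sigma=\sqrt{v/N}$ | noise level after averaging |
| $\gamma=(1-e^{-\epsilon_0})/50$ | signal probability of the mechanism |
| $\lambda=\log(e+d)$ | logarithmic factor in the upper bound |
| $\mathcal K_s$ | vectors with $\ell_1$ norm at most $1$ and $\ell_\infty$ norm at most $1/s$ |

The cost of privacy is described by

$$\Psi_\lambda(\sigma)=\begin{cases}\min\{1,\ \sigma\sqrt d,\ (\sigma\sqrt\lambda)^{1/2}\},&1\le p\le\frac43,\\[2pt] \min\{1,\ \sigma\sqrt d,\ d^{3/2-2/p}\sigma^{2-2/p},\ (\sigma\sqrt\lambda)^{2/p-1}\},&\frac43<p<2,\\[2pt] \kappa\min\{1,\ \sigma\sqrt d\},&p\ge2.\end{cases}$$

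We write $\Psi_1$ for the same function with $\lambda$ replaced by $1$, so that $\Psi_1\le\Psi_\lambda\le\lambda^{1/4}\Psi_1$. The cost of communication is described by

$$\Gamma(B)=\begin{cases}\min\{1,\ B^{1/2-1/p},\ d^{1-1/p}/\sqrt B\},&p<2,\\[2pt] \kappa\min\{1,\ \sqrt{d/B}\},&p\ge2.\end{cases}$$

### 3.1 Optimization

**Layers.** A client writes its gradient $x$, with $\|x\|_p\le1$, as a sum of layers $x^i\in A_i\mathcal K_{s_i}$.

- For $p\notin\{1,2\}$, let $s_i=2^i$ and $A_i=s_i^{1-1/p}$ for $0\le i\le\log_2d$. Rank the entries of $x$ by decreasing magnitude, and let $x^i$ keep those of ranks $s_i,\dots,2s_i-1$. These entries have magnitude at most $s_i^{-1/p}$, so $x^i\in A_i\mathcal K_{s_i}$.
- For $p=1$, use the single layer $x^0=x$, with $s_0=A_0=1$.
- For $p=2$, use the single layer $x^0=x'$ from Lemma 1, with $s_0=2d$ and $A_0=C_K\sqrt{2d}$. In this case, replace $d$ by $2d$ in the algorithm's parameters and proxies. Also replace $\theta$ by $\Phi\theta$ in the $\ell_\infty$ constraint of (3) below.

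**Parameters.** The Euclidean norm of layer $i$ is at most $\rho_i=A_i/\sqrt{s_i}$. Its relative error will be of order

$$\beta_i=\psi_i+\sqrt{s_i/N'},\qquad\text{where}\quad \psi_i=\min\Big\{\sigma\sqrt d,\ \sigma^{1/2}\big(s_i\log(e+d\sigma/\sqrt{s_i})\big)^{1/4}\Big\}.$$

The server ignores the layers outside $\mathcal I=\{i:\beta_i<1\}$. Set

$$R_i=\rho_i\min\{1,\beta_i\},\qquad w_i=\frac{\sqrt{R_i}}{\sum_j\sqrt{R_j}},\qquad \tau_i=\frac{\beta_i}{\sqrt{s_i}},\qquad \Lambda_i=\log(1+2d\tau_i^2),$$

$$\eta_i=k\min\Big\{\frac{w_i\gamma}{A_i},\ \frac1{\rho_i}\sqrt{\frac{w_i\Lambda_i}{vN}}\Big\},\qquad G^2=\sum_{i\in\mathcal I}\frac{A_i^2}{kw_i\gamma}.$$

**Proxies.** The server's state is $\omega=(\theta,(\pi^i)_{i\in\mathcal I})$, where each $\pi^i=(\pi^{i,+},\pi^{i,-})$ is a probability vector in $\mathbb R^{2d}$. The proxy for layer $i$ is $u^i=(\pi^{i,+}-\pi^{i,-})/\tau_i$. The state ranges over the compact convex set

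$$\mathcal W=\{\omega:\ \theta\in\mathcal C,\ \|u^i-\theta\|_\infty\le\tau_i\text{ for all }i\in\mathcal I\}.\tag{3}$$

Layer $i$ has nearly the same inner product with $u^i$ as with $\theta$. But $\|u^i\|_1\le1/\tau_i$, so noise spread over many coordinates has little effect on $u^i$. We use the Bregman divergence

$$\mathsf D(\omega,\omega')=(\kappa+G\sqrt T)\|\theta-\theta'\|_2^2+\sum_{i\in\mathcal I}\frac{\mathrm{KL}(\pi^i\,\|\,\pi'^i)}{\eta_i\tau_i}.$$

**Algorithm 1 (Layered private mirror descent).** Start with $\theta_0=\bar\theta_0=0$ and uniform $\pi_0^i$. For $t=1,\dots,T$:

1. **Query.** The server announces $y_t=\frac{t-1}{t+1}\bar\theta_{t-1}+\frac2{t+1}\theta_{t-1}$.
2. **Encode.** For each of the $k$ sampled points $z$, its client computes $x=\nabla\tilde f(y_t;z)$ and draws a label $i$ with probability $w_i$. It sends $(i,\mathcal R_{s_i}(x^i/A_i))$ to the shuffler, where $\mathcal R_s$ is the mechanism of Theorem 4.
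3. **Aggregate.** The server sets $\hat g_t^i$ to $A_i/(kw_i)$ times the sum of the decoded messages with label $i$.
4. **Update.** The server computes
$$\omega_t=\arg\min_{\omega\in\mathcal W}\Big\{\frac tT\sum_{i\in\mathcal I}\langle\hat g_t^i,u^i\rangle+\mathsf D(\omega,\omega_{t-1})\Big\},\qquad \bar\theta_t=\frac{t-1}{t+1}\bar\theta_{t-1}+\frac2{t+1}\theta_t.$$

The output is $\bar\theta_T$. Each update is a convex program in $O(d\log d)$ variables.

**Theorem 1.** For every $p\in[1,\infty]$, $\epsilon_0>0$, and $k,T\ge1$, Algorithm 1 has the following properties.

1. **Privacy:** Every message is $\epsilon_0$-LDP. The protocol is $(\epsilon,\delta)$-DP whenever
$$\max\Big\{\frac{5\sqrt{\log(1/\delta)}}{n\sigma},\ \frac{3(e^{\epsilon_0}-1)\log(1/\delta)}n\Big\}\le\epsilon\le\log(1/\delta).\tag{4}$$
2. **Communication:** Every message has $b=O(\log d+\epsilon_0)$ bits and uses only private randomness. A client sends $kb/m$ bits per iteration in expectation.
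3. **Convergence:**
$$\mathbb E F(\bar\theta_T)-F(\theta^*)\le C_p\,LD\Big(\frac\kappa T+\Psi_\lambda(\sigma)+\Gamma(N')\Big).\tag{5}$$
Here $C_p$ depends only on $p$, except that $C_{4/3}=O(\log^2d)$.

Theorem 1 is proved in Section 5. Together with the lower bounds below, it determines the trade-off.

**Corollary 1 (Optimal trade-off).** Suppose $\epsilon\le1$, $\delta\le1/(100n)$, and $n\epsilon\ge3\log(1/\delta)$. For $1\le B\le md/162$, the minimax expected excess risk of $(\epsilon,\delta)$-DP shuffled $B$-bit protocols is

$$\tilde\Theta\Big(LD\Big[\Psi_1\Big(\frac1{n\epsilon}\Big)+\Gamma(B)\Big]\Big).$$

The upper bound holds for every $B\ge1$.

**Remark 1 (Comparison with [GDDKS20]).** Let $\epsilon_0\le1$ and $N\ge\log(1/\delta)$. The left side of (4) is then $O(\epsilon_0\sqrt{N\log(1/\delta)}/n)$, which saves one of the two logarithms in their privacy bound. The last two terms of (5) are $O(\kappa\sqrt d/(\epsilon_0\sqrt N))$, which is (2) without $\log T$. For $p<2$ and large $d$ they are polynomially smaller. The term $\kappa/T$ replaces the term $\kappa\log T/\sqrt T$ in their Section 5.3.

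**Remark 2 (Optimality up to constants).** Let $\epsilon\le1$, $\delta\le(36n)^{-2}$, and $\sigma_*=\sqrt{\log(1/\delta)}/(n\epsilon)$. For large $T$ we can take $\sigma=5\sigma_*$, which gives risk $O(C_pLD\,\Psi_\lambda(\sigma_*))$. Theorem 2 matches this with no logarithmic loss in two regimes:

- for $p\ge2$ and $d\ge\log(1/\delta)$, by taking $s=d$;
- for $\frac43<p<2$ and $n\epsilon\le d\le\sigma_*^{-2}$, by taking $s=\lceil(d\sigma_*)^2\rceil$.

### 3.2 Compressed and Private Mean Estimation

Both lower bounds hold for linear losses on a Euclidean ball, where the task is to estimate the direction of a mean. Define

$$\phi(s,\sigma)=s^{1/2-1/p}\min\{1,\ \sigma\sqrt d,\ \sigma^{1/2}s^{1/4}\}.$$

**Theorem 2 (Cost of privacy).** Let $0<\epsilon\le1$, $0<\delta\le1/(100n)$, and $\Delta=\log(1/(36n\delta))$. For every integer $1\le s\le d$, every $(\epsilon,\delta)$-DP algorithm has worst-case expected excess risk
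$$\gtrsim LD\,\phi\Big(s,\frac{\sqrt{\min\{s,\Delta\}}}{n\epsilon}\Big).$$
In particular, this risk is $\gtrsim LD\,\Psi_1(1/(n\epsilon))$.

**Theorem 3 (Cost of communication).** For $1\le B\le md/162$, every $B$-bit protocol, private or not, has worst-case expected excess risk $\gtrsim LD\,\Gamma(B)$.

**Theorem 4 (The mechanism).** For $1\le s\le d$ and $\epsilon_0>0$, there is an $\epsilon_0$-LDP mechanism $\mathcal R_s$ on $\mathcal K_s$ that uses private randomness and sends at most $4\log_2(2de^{\epsilon_0})$ bits. On input $x$, its decoded output can be written as $U+W$, where

$$\mathbb EU=x,\qquad\mathbb E\|U\|_1\le1,\qquad\mathbb E\|U\|_2^2\le1/\gamma,$$

$$\mathbb EW=0,\qquad\|W\|_\infty\le1/\gamma,\qquad\mathbb EW_j^2\le5000\,v/s\quad\text{for all }j.$$

The server sees only the sum $U+W$. The decomposition is used in the analysis.

## 4 Compressed and Private Mean Estimation

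We prove the two lower bounds first and then construct the mechanism.

For the lower bounds, let $\mathcal C$ be the unit ball and $f(\theta;z)=-\langle\theta,z\rangle$ with $\|z\|_p\le1$. General $L$ and $D$ follow by scaling. If the data have mean $\bar z$, the excess risk of $\theta$ is $\|\bar z\|_2-\langle\theta,\bar z\rangle$. We use the following form of the fingerprinting identity.

**Lemma 2.** Let $a\ge1$, and let $\mu\in[-1,1]^s$ have independent coordinates with $(1+\mu_j)/2\sim\mathrm{Beta}(a,a)$. Given $\mu$, let $X_1,\dots,X_\nu\in\{\pm1\}^s$ have mean $\mu$, with all entries independent. Put $Z=\sum_iX_i$. If a bounded random vector $\theta$ is independent of $\mu$ given $X$, then

$$\mathbb E\langle\theta,Z\rangle=\Big(1+\frac\nu{2a}\Big)\mathbb E\langle\theta,Z-\nu\mu\rangle.$$

Moreover, $\mathbb E\|Z\|_1\ge\nu s/(3\sqrt a)$.

*Proof.* The posterior mean is $\mathbb E[\mu\mid X]=Z/(\nu+2a)$, which gives the identity. Next, $\mathbb E\mu_j^2=1/(2a+1)$ and $\mathbb E\mu_j^4\le3/(2a+1)^2$. Hölder's inequality gives
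$$\mathbb E|\mu_j|\ge(\mathbb E\mu_j^2)^{3/2}(\mathbb E\mu_j^4)^{-1/2}\ge1/(3\sqrt a).$$
Finally, $\mathbb E|Z_j|\ge\nu\,\mathbb E|\mu_j|$ by Jensen's inequality. ∎

### 4.1 Lower Bound under Privacy: Proof of Theorem 2

Put $s_0=36^2$ and $\sigma_s=\sqrt{\min\{s,\Delta\}}/(n\epsilon)$, and note that $\Delta\ge1$. Let $\theta$ be the algorithm's output.

**The case $s\ge s_0$.** Let $\epsilon'=\min\{\Delta,s/s_0\}\ge1$, and define the positive integers

$$h=\min\{n,\lfloor\epsilon'/\epsilon\rfloor\},\qquad\nu=\Big\lfloor\min\Big\{\frac nh,\sqrt{\frac s{s_0\epsilon'}}\Big\}\Big\rfloor,\qquad J=\Big\lfloor\min\Big\{\frac ds,\frac n{h\nu}\Big\}\Big\rfloor.$$

Take $J$ disjoint blocks of $s$ coordinates. Independently in each block $b$, draw $\mu_b,X_{b,1},\dots,X_{b,\nu}$ as in Lemma 2 with $a=1$. The dataset contains $h$ copies of each $s^{-1/p}X_{b,i}$ and is padded with zero vectors. Its mean is $s^{-1/p}hZ/n$, where $Z=\sum_{b,i}X_{b,i}$. Lemma 2 gives $\mathbb E\|Z\|_2\ge\nu\sqrt{Js}/3$.

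Fix $b$ and $i$, and let $P$ be the law of $(\theta,X_{b,i},\mu)$. Let $Q$ be the law of the same triple when the algorithm is given a fresh draw in place of $X_{b,i}$. By group privacy, $P(S)\le e^{\epsilon'}Q(S)+\delta'$ for all $S$, where $\delta'=he^{\epsilon'}\delta$. Thus the measure $P_1=\min\{P,e^{\epsilon'}Q\}$ has mass at least $1-\delta'$.

Let $H=\langle\theta_b/\|\theta_b\|_2,X_{b,i}-\mu_b\rangle$, with $H=0$ if $\theta_b=0$. Hoeffding's inequality gives $Q(H>y)\le e^{-y^2/2}$, so

$$\int H_+^2\,dP_1\le\int_0^\infty\min\{1,e^{\epsilon'-y/2}\}\,dy=2\epsilon'+2\le4\epsilon'.$$

Apply the Cauchy–Schwarz inequality on $P_1$, and the bound $\|X_{b,i}-\mu_b\|_2\le2\sqrt s$ on $P-P_1$. This gives

$$\mathbb E\langle\theta_b,X_{b,i}-\mu_b\rangle\le2\sqrt{\epsilon'\,\mathbb E\|\theta_b\|_2^2}+2\sqrt s\,\delta'.$$

Now sum over $b$ and $i$, and apply Lemma 2 with $1+\nu/2\le3\nu/2$. Since $\|\theta\|_2\le1$ and $h\nu J\le n$,

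$$\mathbb E\langle\theta,Z\rangle\le3\nu^2\sqrt{\epsilon'J}+3\nu^2J\sqrt s\,\delta'\le\nu\sqrt{Js}\Big(\frac3{\sqrt{s_0}}+3ne^\Delta\delta\Big)=\frac{\nu\sqrt{Js}}6.$$

The expected excess risk is therefore at least $s^{1/2-1/p}x\sqrt J/6$, where $x=h\nu/n$. The definitions of $h$, $\nu$, and $J$ give

$$x\gtrsim\min\{1,\sigma_s\sqrt s\},\qquad x\sqrt J\gtrsim\min\{x\sqrt{d/s},\sqrt x\}.$$

So the risk is $\gtrsim\phi(s,\sigma_s)$.

**The case $s<s_0$.** Up to an absolute constant, it suffices to treat $s=1$. Let $h=\min\{n,\lfloor1/\epsilon\rfloor\}$ and $J=\min\{d,\lfloor n/h\rfloor\}$. Draw $Z$ uniformly from $\{\pm1\}^J$. The dataset contains $h$ copies of each signed basis vector $Z_be_b$, padded with zeros.

The quantity $\mathbb E\,|\mathbb E[Z_b\mid\theta]|$ is the total variation distance between the laws of $\theta$ given $Z_b=1$ and given $Z_b=-1$. By group privacy, it is at most $1-e^{-1}+h\delta\le2/3$. Hence $\mathbb E\langle\theta,Z\rangle\le\sqrt{2J/3}$, while $\|Z\|_2=\sqrt J$. The risk is $\gtrsim h\sqrt J/n\gtrsim\phi(1,\sigma_1)$.

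**Choice of $s$.** For any $\sigma>0$, take $s=1$ if $p\le\frac43$, and $s=d$ if $p\ge2$. Otherwise take $s=\lceil\min\{(d\sigma)^2,\sigma^{-2}\}\rceil\le d$. Substitution gives $\phi(s,\sigma)\gtrsim\Psi_1(\sigma)$. With $\sigma=1/(n\epsilon)$, this proves the last assertion. ∎

### 4.2 Lower Bound under Communication: Proof of Theorem 3

Take $s=d$ if $p\ge2$, and $s=\min\{d,\lceil162B\rceil\}$ otherwise. Let $a=\max\{1,162B/s\}$, so that $a\le m$. Draw $\mu,X_1,\dots,X_m$ as in Lemma 2, and give client $i$ exactly $r$ copies of $s^{-1/p}X_i$.

Let $\Pi$ consist of the final board and the shared randomness. Put $M_i=\mathbb E[X_i-\mu\mid\Pi,\mu]$. Given the shared randomness, the probability of a board is a product of one factor per client. So the $X_i$ remain independent given $(\Pi,\mu)$, and for $i\ne j$,
$$\mathbb E\langle M_i,M_j\rangle=\mathbb E\langle X_i-\mu,X_j-\mu\rangle=0.$$

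By Pinsker's inequality and the independence of all entries given $\mu$,

$$\mathbb E\Big\|\sum_iM_i\Big\|_2^2=\sum_i\mathbb E\|M_i\|_2^2\le2\sum_{i,l}I(X_{il};\Pi\mid\mu)\le2I(X;\Pi\mid\mu)\le2B.$$

The output $\theta$ is a function of $\Pi$ and has norm at most $1$. Hence $\mathbb E\langle\theta,Z-m\mu\rangle\le\sqrt{2B}\le\sqrt{sa}/9$. Lemma 2 now gives

$$\mathbb E\langle\theta,Z\rangle\le\frac{3m}{2a}\cdot\frac{\sqrt{sa}}9=\frac{m\sqrt s}{6\sqrt a},\qquad\mathbb E\|Z\|_2\ge\frac{m\sqrt s}{3\sqrt a}.$$

The expected excess risk is at least $s^{1/2-1/p}/(6\sqrt a)\gtrsim\Gamma(B)$. ∎

### 4.3 Achievability for $\mathcal K_s$: Proof of Theorem 4

**Seeds.** Let $K$ be the least power of two that is at least $se^{\epsilon_0}$. Let $q$ be the least power of two that is at least $de^{\epsilon_0}$. Identify the coordinates with distinct elements of $\mathbb F_q$, and fix $S,S'\subset\mathbb F_q$ of sizes $q/K$ and $q/2$.

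A message is a seed $(a,b,a',b')\in\mathbb F_q^4$, which has the claimed length. It determines

$$\xi_j=\mathbf 1\{aj+b\in S\},\qquad\zeta_j=2\cdot\mathbf 1\{a'j+b'\in S'\}-1,$$

and it decodes to the vector $(\xi_j\zeta_j/\gamma)_j$. Let $\mathsf P$ be the uniform law on seeds. Under $\mathsf P$, the $\xi_j$ are pairwise independent with mean $1/K$, and the $\zeta_j$ are pairwise independent uniform signs. The two families are independent of each other.

**Encoding.** For each $j$ with $x_j\neq0$, define the event

$$E_j=\Big\{\xi_j=1,\quad\zeta_j=\operatorname{sgn}x_j,\quad\sum_l\xi_l|x_l|\le3/s\Big\}.$$

Given the first two conditions, $\sum_{l\ne j}\xi_l|x_l|$ has mean at most $1/K\le1/s$. Since $|x_j|\le1/s$, Markov's inequality gives $\mathsf P(E_j)\ge1/(4K)$.

With probability $\gamma|x_j|$, the mechanism selects $j$ and sends a seed drawn from $\mathsf P(\cdot\mid E_j)$. With the remaining probability, it selects nothing and sends a uniform seed.

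**Privacy.** The density of the message with respect to $\mathsf P$ is

$$1-\gamma\|x\|_1+\gamma\sum_j\frac{|x_j|\mathbf 1_{E_j}}{\mathsf P(E_j)}.$$

The first and last conditions in $E_j$ imply $\sum_j|x_j|\mathbf 1_{E_j}\le3/s$. So the density lies in $[1-\gamma,\ 1+12\gamma K/s]$. As $K\le2se^{\epsilon_0}$, the ratio of any two such densities is at most

$$\frac{1+24\gamma e^{\epsilon_0}}{1-\gamma}\le1+50\gamma e^{\epsilon_0}=e^{\epsilon_0}.$$

**Moments.** Let $U=\operatorname{sgn}(x_j)e_j/\gamma$ if $j$ is selected, and $U=0$ if nothing is selected. The three claims about $U$ follow at once. Let $W$ be the decoded vector minus $U$, so that $\|W\|_\infty\le1/\gamma$.

If nothing is selected, each $W_l$ has mean zero and second moment $1/(K\gamma^2)$. Suppose instead that $j$ is selected. Then $W_j=0$. For $l\ne j$, the sign $\zeta_l$ is independent of $(\xi,\zeta_j)$, and this pair determines $E_j$. So $W_l$ has conditional mean zero. Moreover,

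$$\mathsf P(\xi_l=1\mid E_j)\le\frac{1/(2K^2)}{1/(4K)}=\frac2K.$$

Hence $\mathbb EW=0$ and $\mathbb EW_l^2\le2/(K\gamma^2)\le5000\,v/s$. ∎

## 5 Optimization: Privacy, Communication, and Convergence Analyses

We prove the three parts of Theorem 1 in turn, and then Corollary 1.

### 5.1 Proof of Theorem 1: Privacy

The label is independent of the data, so each message is $\epsilon_0$-LDP by Theorem 4. For central privacy, reveal the $N$ messages in the order of the draws, without their senders. The server's view is a post-processing of this sequence.

Fix the earlier messages, and let $P_z$ be the law of the next message if the sampled point is $z$. Under $\mathcal D$, the next message has law $P=\frac1n\sum_{z\in\mathcal D}P_z$. Let $Q$ be its law when one point $z$ is replaced by $z'$, so that $P-Q=(P_z-P_{z'})/n$.

At each output, the probabilities under all data points are within a factor $e^{\epsilon_0}$ of one another. Hence $|P_z-P_{z'}|\le(e^{\epsilon_0}-1)Q$ pointwise, and $\|P_z-P_{z'}\|_1\le2(1-e^{-\epsilon_0})$. The variable $H=P/Q-1$ therefore satisfies

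$$\mathbb E_QH=0,\qquad|H|\le\frac{e^{\epsilon_0}-1}n,\qquad\mathbb E_QH^2\le\|H\|_\infty\|P-Q\|_1\le\frac2{n^2v}.$$

Let $\alpha=1+2\log(1/\delta)/\epsilon$. By (4), $\alpha\le3\log(1/\delta)/\epsilon$ and $\alpha|H|\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$,

$$\mathbb E_P(P/Q)^{\alpha-1}=\mathbb E_Q(1+H)^\alpha\le\mathbb E_Qe^{\alpha H}\le\exp\Big(\frac{2\alpha^2}{n^2v}\Big).$$

Let $\mathcal L$ be the likelihood ratio of the whole sequence. Conditioning on one message at a time and using (4), we get
$$\mathbb E\mathcal L^{\alpha-1}\le\exp\big(2\alpha^2/(n\sigma)^2\big)\le1/\delta.$$
Markov's inequality gives $\Pr[\mathcal L>e^\epsilon]\le\delta^{-1}e^{-(\alpha-1)\epsilon}=\delta$. This implies $(\epsilon,\delta)$-DP. ∎

### 5.2 Proof of Theorem 1: Communication

A message consists of one of $O(\log d)$ labels and a seed of $O(\log d+\epsilon_0)$ bits. Each client is drawn $k/m$ times per iteration in expectation. ∎

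### 5.3 Proof of Theorem 1: Convergence

Let $\tilde F$ be the average of the envelopes, and let $g_t=\nabla\tilde F(y_t)$. Let $g_t^i$ be the average over $\mathcal D$ of the $i$-th layers of the gradients at $y_t$. Then
$$g_t=\sum_ig_t^i,\qquad\|g_t^i\|_1\le A_i,\qquad\|g_t^i\|_2\le\rho_i.$$
For $p=2$, the first identity becomes $\langle g_t,\theta\rangle=\langle g_t^0,\Phi\theta\rangle$. The proof is otherwise unchanged, because $\Phi$ is an isometry.

Write $a_t=t/T\le1$ and $\Delta_t=\theta_t-\theta_{t-1}$.

**Step 1: Reduction to linear losses.** We have $\bar\theta_t-y_t=\frac2{t+1}\Delta_t$. Smoothness at $y_t$, followed by convexity, gives

$$\tilde F(\bar\theta_t)\le\frac{t-1}{t+1}\tilde F(\bar\theta_{t-1})+\frac2{t+1}\big(\tilde F(\theta^*)+\langle g_t,\theta_t-\theta^*\rangle\big)+\frac{2\kappa T}{(t+1)^2}\|\Delta_t\|_2^2.$$

Multiply by $t(t+1)/(2T)$ and sum over $t$ to obtain

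$$\frac{T+1}2\big(\tilde F(\bar\theta_T)-\tilde F(\theta^*)\big)\le\sum_{t=1}^T\Big(a_t\langle g_t,\theta_t-\theta^*\rangle+\kappa\|\Delta_t\|_2^2\Big).\tag{6}$$

**Step 2: The comparator.** For $i\in\mathcal I$, let $u_*^i$ have entries $\operatorname{sgn}(\theta_j^*)(|\theta_j^*|-\tau_i)_+$. Since $\|\theta^*\|_2\le1$,
$$\|u_*^i-\theta^*\|_\infty\le\tau_i,\qquad\|u_*^i\|_2\le1,\qquad\|u_*^i\|_1\le1/\tau_i.$$

Add the same nonnegative constant to every entry of $\tau_i((u_*^i)_+,(u_*^i)_-)$ to obtain a probability vector $\pi_*^i$. Its proxy is $u_*^i$, so $\omega_*=(\theta^*,(\pi_*^i))$ lies in $\mathcal W$.

The vector $\pi_*^i-\pi_0^i$ is obtained by centering a vector of Euclidean norm at most $\tau_i$. By Jensen's inequality,

$$\mathrm{KL}(\pi_*^i\|\pi_0^i)\le\log\big(2d\|\pi_*^i\|_2^2\big)=\log\big(1+2d\|\pi_*^i-\pi_0^i\|_2^2\big)\le\Lambda_i.$$

Consequently,

$$\mathsf D(\omega_*,\omega_0)\le\kappa+G\sqrt T+\sum_{i\in\mathcal I}\frac{\Lambda_i}{\eta_i\tau_i}.\tag{7}$$

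**Step 3: One iteration.** The constraints in (3) give

$$\langle g_t,\theta_t-\theta^*\rangle\le\sum_{i\notin\mathcal I}\rho_i+\sum_{i\in\mathcal I}\big(2\tau_iA_i+\langle g_t^i,u_t^i-u_*^i\rangle\big).\tag{8}$$

We split the last inner product as

$$\langle\hat g_t^i,u_t^i-u_*^i\rangle+\langle g_t^i-\hat g_t^i,u_{t-1}^i-u_*^i\rangle+\langle\hat g_t^i-g_t^i,u_{t-1}^i-u_t^i\rangle.\tag{9}$$

The second term has mean zero given the past, because $\hat g_t^i$ is unbiased.

Consider the first term. Every $\pi_t^i$ has positive entries, because $\omega_0\in\mathcal W$ has this property and $x\log x$ has slope $-\infty$ at zero. So first-order optimality of the update gives

$$a_t\sum_{i\in\mathcal I}\langle\hat g_t^i,u_t^i-u_*^i\rangle\le\mathsf D(\omega_*,\omega_{t-1})-\mathsf D(\omega_*,\omega_t)-\mathsf D(\omega_t,\omega_{t-1}).\tag{10}$$

The part $\kappa\|\Delta_t\|_2^2$ of $\mathsf D(\omega_t,\omega_{t-1})$ cancels the last term of (6). We use the remaining parts to control the third term of (9).

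Theorem 4 gives $\hat g_t^i-g_t^i=V^i+W^i$. Here $V^i$ is the scaled sum of the $U$-parts of the messages with label $i$, minus $g_t^i$. The vector $W^i$ is the scaled sum of their $W$-parts. For the rest of this step, expectations are conditional on the past, so the $k$ messages are independent.

*The spikes.* Theorem 4 implies $\mathbb E\|V^i\|_1\le2A_i$ and $\mathbb E\|\sum_{i\in\mathcal I}V^i\|_2^2\le G^2$. By (3), the proxies can be replaced by the models at a small cost:

$$a_t\sum_{i\in\mathcal I}\langle V^i,u_{t-1}^i-u_t^i\rangle\le\Big\|\sum_{i\in\mathcal I}V^i\Big\|_2\|\Delta_t\|_2+2\sum_{i\in\mathcal I}\tau_i\|V^i\|_1.$$

Young's inequality then gives

$$\mathbb E\Big[a_t\sum_{i\in\mathcal I}\langle V^i,u_{t-1}^i-u_t^i\rangle-G\sqrt T\|\Delta_t\|_2^2\Big]\le\frac G{4\sqrt T}+4\sum_{i\in\mathcal I}\tau_iA_i.\tag{11}$$

*The spread noise.* Fix $i\in\mathcal I$ and put $Y=a_t\eta_i(W^i,-W^i)\in\mathbb R^{2d}$. The variational formula for relative entropy gives

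$$\langle Y,\pi_{t-1}^i-\pi_t^i\rangle-\mathrm{KL}(\pi_t^i\|\pi_{t-1}^i)\le\langle Y,\pi_{t-1}^i\rangle+\log\sum_j\pi_{t-1,j}^ie^{-Y_j}.$$

Each $Y_j$ is a sum of $k$ independent centered terms, each bounded in magnitude by $\eta_iA_i/(kw_i\gamma)\le1$. Using $e^y\le1+y+y^2$ and Theorem 4,
$$\log\mathbb Ee^{-Y_j}\le\mathbb EY_j^2\le\frac{5000\,\eta_i^2v\rho_i^2}{kw_i}.$$
Take expectations in the variational bound, apply Jensen's inequality, and divide by $\eta_i\tau_i$. This gives

$$\mathbb E\Big[a_t\langle W^i,u_{t-1}^i-u_t^i\rangle-\frac{\mathrm{KL}(\pi_t^i\|\pi_{t-1}^i)}{\eta_i\tau_i}\Big]\le\frac{5000\,\eta_iv\rho_i^2}{\tau_ikw_i}.\tag{12}$$

**Step 4: Summation.** Insert (8)–(12) into (6), telescope, and use (7). Passing from $\tilde F$ to $F$ costs at most $\kappa/(2T)$. We obtain

$$\mathbb EF(\bar\theta_T)-F(\theta^*)\lesssim\frac\kappa T+\frac G{\sqrt T}+\sum_{i\notin\mathcal I}\rho_i+\sum_{i\in\mathcal I}\Big(\tau_iA_i+\frac{\Lambda_i}{\eta_i\tau_iT}+\frac{\eta_iv\rho_i^2}{\tau_ikw_i}\Big).$$

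Substitute the values of $\eta_i$ and $G$, and use $A_i=\rho_i\sqrt{s_i}$ and $w_i\le1$. The right side is at most a constant times

$$\frac\kappa T+\sum_{i\notin\mathcal I}\rho_i+\sum_{i\in\mathcal I}\frac{\rho_i}{w_i}\Big[\tau_i\sqrt{s_i}+\frac{\sigma\sqrt{\Lambda_i}}{\tau_i}+\frac{\sqrt{s_i}\,\Lambda_i}{\gamma\tau_iN}+\sqrt{\frac{s_i}{\gamma N}}\Big].\tag{13}$$

Two estimates remain. They are proved in Appendices A and B.

**Lemma 3.** For $i\in\mathcal I$, the bracket in (13) is $\lesssim\beta_i$.

**Lemma 4.** With $C_p$ as in Theorem 1, $\big(\sum_i\sqrt{R_i}\big)^2\le C_p\big(\Psi_\lambda(\sigma)+\Gamma(N')\big)$.

By Lemma 3, (13) is at most a constant times
$$\frac\kappa T+\sum_i\frac{R_i}{w_i}=\frac\kappa T+\Big(\sum_i\sqrt{R_i}\Big)^2.$$
Lemma 4 now gives (5). ∎

**Remark 3 (Plain subgradients).** Clients may encode subgradients of $f$ instead of gradients of $\tilde f$. Lipschitz continuity then gives (6) for $F$, with the last term replaced by
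$$2\kappa a_t\|\Delta_t\|_2\le\kappa\sqrt T\|\Delta_t\|_2^2+\kappa/\sqrt T.$$
If $\kappa$ is replaced by $\kappa\sqrt T$ in $\mathsf D$, the same proof gives (5) with $\kappa/\sqrt T$ in place of $\kappa/T$. This is enough for Corollary 1.

### 5.4 Proof of Corollary 1

The lower bound follows from Theorems 2 and 3. For the upper bound, we use three facts that follow from the definitions.

- The function $\Psi_1$ is nondecreasing and concave, hence subadditive.
- For $c\ge1$, we have $\Gamma(B/c)\le\sqrt c\,\Gamma(B)$.
- For $B\ge1$, we have $\Gamma(B)\ge\kappa/\sqrt B$.

When $e^{\epsilon_0}-1\le d$, a message has at most $C\log d$ bits for an absolute constant $C$. If $B<C\log d$, output any point of $\mathcal C$. Its risk is at most $\kappa LD=\tilde O(LD\,\Gamma(B))$.

Otherwise take $k=1$ and $T=N=\lfloor B/(C\log d)\rfloor$. With $\sigma_*=\sqrt{\log(1/\delta)}/(n\epsilon)$, choose the largest $\epsilon_0$ such that

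$$\sigma\ge5\sigma_*,\qquad e^{\epsilon_0}-1\le d,\qquad e^{\epsilon_0}-1\le\frac{n\epsilon}{3\log(1/\delta)}.$$

Then (4) holds, and one of the three constraints is tight. If it is the second or third, then $e^{\epsilon_0}\ge2$, so $v\le2/(e^{\epsilon_0}-1)$. In all cases,

$$\sigma\lesssim\sigma_*+\frac1{\sqrt{dN}}+\sqrt{\frac{\log(1/\delta)}{n\epsilon N}}\lesssim\sigma_*+\frac1{\sqrt{dN}}+\frac{\sqrt{\log(1/\delta)}}N.$$

We have $\Psi_1(1/\sqrt{dN})\le\kappa/\sqrt N\le\Gamma(N)$. We also have $\Psi_1(1/N)\le\Gamma(N)$, by the following cases.

- If $d\le N$, then $\Psi_1(1/N)\le\kappa/\sqrt N$.
- If $d>N$ and $p<2$, then $\Psi_1(1/N)\le\max\{N^{-1/2},N^{1-2/p}\}\le N^{1/2-1/p}=\Gamma(N)$.
- If $d>N$ and $p\ge2$, then $\Gamma(N)=\kappa$.

Substituting these bounds into (5) proves the corollary. ∎

## 6 Discussion

We have determined the trade-off between privacy, communication, and accuracy for shuffled convex learning in every $\ell_p$ geometry. The result holds up to logarithmic factors, for budgets of at most $d/162$ bits per client on average. In this range, imposing both constraints costs no more than the harder of the two alone. For $p<2$, the dimension need enter the risk and the number of bits only through logarithms.

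Several questions remain. For larger budgets our upper bound still holds, but we do not claim that it is optimal. We have not closed all logarithmic gaps, and the constant $C_p$ in our proof grows as $p$ approaches $1$, $4/3$, or $2$. Finally, a faster way to solve the server's update would be needed for very large models.

## References

- [ADFS19] J. Acharya, C. De Sa, D. Foster, K. Sridharan. Distributed learning with sublinear communication. ICML 2019.
- [AFN+24] H. Asi, V. Feldman, J. Nelson, H. Nguyen, K. Talwar, S. Zhou. Private vector mean estimation in the shuffle model: optimal rates require many messages. arXiv:2404.10201.
- [BBGN19] B. Balle, J. Bell, A. Gascón, K. Nissim. The privacy blanket of the shuffle model. CRYPTO 2019.
- [BBNS19] J. Błasiok, M. Bun, A. Nikolov, T. Steinke. Towards instance-optimal private query release. arXiv:1811.03763.
- [BHÖ20] L. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. JMLR, 2020.
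- [BST14] R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. FOCS 2014.
- [CJMP22] A. Cheu, M. Joseph, J. Mao, B. Peng. Shuffle private stochastic convex optimization. ICLR 2022.
- [CKÖ20] W.-N. Chen, P. Kairouz, A. Özgür. Breaking the communication-privacy-accuracy trilemma. NeurIPS 2020.
- [CSÖK23] W.-N. Chen, D. Song, A. Özgür, P. Kairouz. Privacy amplification via compression. arXiv:2304.01541.
- [DSSUV15] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.
- [FMT21] V. Feldman, A. McMillan, K. Talwar. Hiding among the clones. FOCS 2021.
- [FT21] V. Feldman, K. Talwar. Lossless compression of efficient private local randomizers. ICML 2021.
- [GD23] A. Girgis, S. Diggavi. Multi-message shuffled privacy in federated learning. arXiv:2302.11152.
- [GDD21] A. Girgis, D. Data, S. Diggavi. Rényi differential privacy of the subsampled shuffle model in distributed learning. NeurIPS 2021.
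- [GDDKS20] A. Girgis, D. Data, S. Diggavi, P. Kairouz, A. T. Suresh. Shuffled model of federated learning: privacy, communication and accuracy trade-offs. arXiv:2008.07180.
- [GGKKM24] B. Ghazi, C. Guzmán, P. Kamath, R. Kumar, P. Manurangsi. Differentially private optimization with sparse gradients. arXiv:2404.10881.
- [Lan12] G. Lan. An optimal method for stochastic composite optimization. Mathematical Programming, 2012.
- [LR23] A. Lowy, M. Razaviyayn. Private federated learning without a trusted server: optimal algorithms for convex losses. arXiv:2106.09779.
- [LV10] Y. Lyubarskii, R. Vershynin. Uncertainty principles and vector quantization. IEEE Transactions on Information Theory, 2010.
- [SPCZ25] S. Salgia, N. Pavlovic, Y. Chi, Q. Zhao. Characterizing the accuracy-communication-privacy trade-off in distributed stochastic convex optimization. arXiv:2501.03222.
- [SU16] T. Steinke, J. Ullman. Between pure and approximate differential privacy. Journal of Privacy and Confidentiality, 2016.
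- [SU17] T. Steinke, J. Ullman. Tight lower bounds for differentially private selection. FOCS 2017.
- [WLL+23] S. Wang et al. Differentially private numerical vector analyses in the local and shuffle model. arXiv:2304.04410.

## Appendix A: Proof of Lemma 3

We drop the index $i$ and write $\Lambda(\tau)=\log(1+2d\tau^2)$. The ratio $\Lambda(\tau)/\tau^2$ is decreasing in $\tau$ and is at most $2d$. Since $\log(e+y)\le1+y/e$,

$$\log\big(1+2y\log(e+y)\big)\le2\log(e+y)\qquad(y\ge0).\tag{14}$$

We bound the four terms of the bracket in order, using $\psi\le\beta<1$.

*First term.* By definition, $\tau\sqrt s=\beta$.

*Second term.* We claim that $\sigma\sqrt\Lambda/\tau\le\sqrt2\,\psi$. This is immediate if $\psi=\sigma\sqrt d$. Otherwise let $\lambda'=\log(e+d\sigma/\sqrt s)$ and $\tau'=\psi/\sqrt s\le\tau$. Then $\tau'^2=\sigma\sqrt{\lambda'/s}$, so (14) gives $\Lambda(\tau')\le2\lambda'$. By monotonicity, the term is at most $\sigma\sqrt{2\lambda'}/\tau'=\sqrt2\,\psi$.

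*Third term.* We have $\tau^2\ge1/N'$. Monotonicity and (14), with $y=d/N$, give $\Lambda\le2N\tau^2$. Also $1/\gamma\le50(1+\sqrt v)$. Hence

$$\frac{\sqrt s\,\Lambda}{\gamma\tau N}\lesssim\frac{\sqrt s\,\Lambda}{\tau N}+\frac{\sigma\sqrt\Lambda}\tau\sqrt{\frac{s\Lambda}N}\le2\beta+2\psi\beta\le4\beta.$$

*Fourth term.* Since $1/\gamma\lesssim1+v$, this term is $\lesssim\sqrt{s/N}+\sigma\sqrt s$. The first summand is at most $\beta$. If $\psi=\sigma\sqrt d$, the second is at most $\psi$ because $s\le d$. Otherwise it is at most $\psi^2\le\psi$. ∎

## Appendix B: Proof of Lemma 4

We have $R_i\le P_i+Q_i$, where
$$P_i=\rho_i\min\{1,\psi_i\},\qquad Q_i=\rho_i\min\{1,\sqrt{s_i/N'}\}.$$
It suffices to bound $(\sum_i\sqrt{P_i})^2$ by $C_p\Psi_\lambda(\sigma)$, and $(\sum_i\sqrt{Q_i})^2$ by $C_p\Gamma(N')$.

For $p\in\{1,2\}$ there is one layer, and both bounds follow by substitution. For all other $p$, we have $s_i=2^i\le d$ and $\rho_i=s_i^{1/2-1/p}$.

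Say that a sequence *peaks at $s_*$ with height $M$* if its $i$-th term is at most $CM\min\{s_i/s_*,s_*/s_i\}^c$, where $C,c>0$ depend only on $p$. The square roots of such a sequence are bounded by two geometric series. So the square of their sum is $O_p(M)$. We find a peak for each entry of the minima defining $\Psi_\lambda$ and $\Gamma$.

**The case $p>2$.** Both sequences peak at $d$, with heights $\Psi_\lambda(\sigma)$ and $\Gamma(N')$ respectively.

**The case $1<p<2$, communication.** Here $Q_i=\min\{s_i^{1/2-1/p},\ s_i^{1-1/p}/\sqrt{N'}\}$. This sequence peaks

- at $1$ with height $1$;
- at $N'$ with height $(N')^{1/2-1/p}$;
- at $d$ with height $d^{1-1/p}/\sqrt{N'}$.

**The case $1<p<2$, privacy.** The sequence $P_i$ peaks at $1$ with height $\min\{1,\sigma\sqrt d\}$. This settles the case $\sigma>1$, where $\Psi_\lambda(\sigma)=1$. For $\sigma\le1$, we also have

$$P_i\le\min\big\{s_i^{1/2-1/p},\ s_i^{3/4-1/p}(\sigma\sqrt\lambda)^{1/2}\big\}.$$

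- If $p<\frac43$, this peaks at $1$ with height $(\sigma\sqrt\lambda)^{1/2}$.
- If $p=\frac43$, each of the $O(\log d)$ terms is at most $(\sigma\sqrt\lambda)^{1/2}$. This gives the factor $O(\log^2d)$.
- If $p>\frac43$, it peaks at $1/(\sigma^2\lambda)$ with height $(\sigma\sqrt\lambda)^{2/p-1}$.

Finally, let $p>\frac43$, and put $M=d^{3/2-2/p}\sigma^{2-2/p}$ and $y_i=s_i/(d\sigma)^2$. The two entries in the definition of $\psi_i$ give

$$P_i\le M\min\Big\{y_i^{1/2-1/p},\ y_i^{3/4-1/p}\log^{1/4}\big(e+y_i^{-1/2}\big)\Big\}.$$

So $P_i$ also peaks at $(d\sigma)^2$ with height $M$, which is the remaining entry of $\Psi_\lambda$. ∎
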